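# Equilibrium Prices When Consumers Minimize Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ rational firms that sell a homogeneous good and may set prices at random. Consumers visit one firm per round, stay in the market with probability $\delta$ and minimize maximum regret. No restriction is placed on the form of their shopping rule.

When $\delta$ is large the markup is of order $\sqrt{n(1-\delta)}$ in every equilibrium, so prices rise with the number of firms. For $n\ge4$ we determine, to first order as $\delta\to1$, the least regret at which a given price can be sustained. This yields the exact limiting interval of symmetric equilibrium prices under rules that approach minimax regret.

A further section treats large markets, non stationary deviations and infinitely lived consumers.

JEL Classification: D43, D83, L13, C72.

Keywords: minimax regret, random prices, number of firms, multi-armed bandit.

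## 1 Introduction

Does competition protect consumers who have no model of the market and only learn from the prices they pay? The usual approach is to specify a plausible rule for consumers and to compute how rational firms respond. It then remains unclear whether high prices are caused by learning or by some weakness of the chosen rule. In this paper we only require that consumers learn well, in the sense of minimax regret, and we investigate all rules with this property at once.

The market is taken from Schlag (2004). Identical firms with marginal cost $c\in(0,1)$ commit to price distributions on $[0,1]$. In each round a consumer buys from one firm and sees only its price. For random prices Schlag analyzes several simple rules, with at most three firms and discount factors up to $0.62$. His examples suggest that the fear of random prices softens competition, and he leaves open whether other rules could sustain every price in $[c,1]$. We make one change to his model. The discount factor $\delta$ is the probability that a consumer stays in the market, so that firms care about the sales they make while she learns. His infinitely lived consumers are treated in Section 4.2.

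Our first result applies to every rule and every equilibrium. If maximum regret is at most $R$, with $R$ small, then up to constants the markup lies between $n(1-\delta)/R$ and $R$. Under minimax regret the two bounds meet, and the markup is of order $\sqrt{n(1-\delta)}$. With deterministic prices it is at most of order $n(1-\delta)$.

The reason for the lower bound is that a firm with noisy prices and a mean slightly above cost looks for a long time like a firm with a mean slightly below cost. No rational firm sells below cost, but a consumer without a prior cannot rule this out. So she has to give each noisy firm a long trial. Each additional firm can claim such a trial, and equilibrium profits have to cover all these claims.

Our main result makes this exact. For $n\geq4$ we derive a formula for the least maximum regret among all rules that sustain a given price. The formula shows that the prices sustainable by approximately minimax rules form an interval, and it gives the endpoints in terms of the value of minimax regret. Each price in the interval is sustained by a variant of the grim trigger rule that tolerates a limited total overcharge.

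Other papers also find that competition fails boundedly rational consumers. In Spiegler (2006) consumers sample each firm once, and firms react to entry by adding noise. In Chioveanu and Zhou (2013) entry can raise profits when price frames are confusing. Gans (2002) studies suppliers who compete for customers facing a bandit problem. Each of these papers fixes a particular model of consumer choice. In the literature on bandits with strategic arms, Braverman et al. (2019) construct collusive approximate equilibria against rules with low adversarial regret. They, Ben Yahmed et al. (2024) and Esmaeili et al. (2025) also design mechanisms whose equilibrium loss vanishes. We are not aware of an earlier characterization of the equilibrium prices that are compatible with a given regret.

Several of our tools are borrowed. Comparing two similar environments is the standard route to lower bounds for bandits (Lai and Robbins, 1985, Auer et al., 2002). Lattimore (2015) obtains in this way a tradeoff between the regrets with respect to different arms, which has the same product form as our first lower bound. Our trigger is a one-sided sequential test as in Wald (1947). The exact constants come from an inequality for discounted market shares that these tests attain in the limit.

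Section 2 describes the market and Section 3 contains the equilibrium analysis. Section 4 presents extensions and Section 5 concludes. Calculations that concern specific rules are collected in the appendix.

## 2 The Market

There are $n\ge2$ firms with marginal cost $c\in(0,1)$. Firm $i$ chooses a distribution $P_i$ on $[0,1]$ with mean $\bar p_i$, from which its prices are drawn independently. In round $t$ a consumer visits a firm $i_t$ and buys one unit at its price $p_t$. A *rule* $f$ selects $i_t$, possibly at random, given her previous visits and the prices she paid.

Let $\rho=1-\delta$ and $\sigma^2=c(1-c)$. After each round a consumer leaves with probability $\rho$ and is replaced by a new one. In the steady state the market share and the profit per round of firm $i$ are
$$q_i=\rho\sum_{t\ge1}\delta^{t-1}\Pr(i_t=i)\qquad\text{and}\qquad \pi_i=q_i(\bar p_i-c).$$
An *equilibrium under* $f$ is a profile $P=(P_1,\dots,P_n)$ in which no firm gains by choosing another distribution. Its *markup* $M=\sum_i\pi_i$ is the average price paid minus $c$. The rule $f$ *sustains* the price $p$ if there is an equilibrium under $f$ in which all firms use the same distribution and this distribution has mean $p$.

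The *regret* of $f$ against $P$ is $\sum_iq_i\bar p_i-\min_i\bar p_i$. Let $R(f)$ be its supremum over all profiles and let $V=\min_fR(f)$ be the value of *minimax regret* (see Berry and Fristedt, 1985). Proposition 7 in the appendix shows that the minimum is attained and that
$$V\le\sqrt{(n-1)\rho/2}+(n-1)\rho. \tag{1}$$
If all rivals of firm $i$ have means of at least $z>\bar p_i$, then the definition of regret gives
$$1-q_i\le \frac{R(f)}{z-\bar p_i}. \tag{2}$$

It is no restriction to assume that all consumers use the same rule. A population using different rules, each with maximum regret at most $R$, generates the same demand as a single randomized rule with maximum regret at most $R$.

## 3 Equilibrium Analysis

### 3.1 Market Shares under Random Prices

We first limit how sharply any rule can react to a firm that uses noise. Let $B_x$ be the distribution that yields price $1$ with probability $x$ and price $0$ otherwise. Fix a rule, a firm $i$ and the distributions of its rivals. Let $q(x)$ be the share of firm $i$ when it uses $B_x$.

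**Proposition 1** *Assume that $a,b\in(0,1)$ and $s>0$ satisfy*
$$b\left(\frac ba\right)^{s}+(1-b)\left(\frac{1-b}{1-a}\right)^{s}\le\frac1\delta. \tag{3}$$
*Then $1-q(b)\le(1-q(a))^{s/(1+s)}$.*

**Proof.** Take expectations under $B_a$. Let $\Lambda_t$ be the likelihood ratio of $B_b$ to $B_a$ for the prices seen at firm $i$ before round $t$, and let $W_t=\delta^{t-1}\Lambda_t^{1+s}$. If $i_t=i$, then by (3) the conditional expectation of $W_{t+1}$ is at most $W_t$. If $i_t\ne i$, then $W_{t+1}=\delta W_t$. Hence
$$\rho\,E\left[W_t1_{\{i_t\ne i\}}\right]\le EW_t-EW_{t+1}.$$
For a nonnegative process $g$ let $\nu(g)=\rho\sum_t\delta^{t-1}E[g_t1_{\{i_t\ne i\}}]$. Summing over $t$ gives $\nu(\Lambda^{1+s})\le W_1=1$. Moreover $\nu(1)=1-q(a)$ and $\nu(\Lambda)=1-q(b)$. The claim follows from Hölder's inequality $\nu(\Lambda)\le\nu(\Lambda^{1+s})^{1/(1+s)}\nu(1)^{s/(1+s)}$. ■

Combine this with (2). If (3) holds and all rivals have means of at least $z>a$, then
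$$1-q(b)\le\left(\frac{R(f)}{z-a}\right)^{s/(1+s)}. \tag{4}$$

### 3.2 Bounds for All Equilibria

**Proposition 2** *Assume $R(f)\le R$ where $\sqrt{n\rho}\le R\le\sigma^2/6$. Then every equilibrium under $f$ satisfies*
$$\frac{\sigma^2n\rho}{36R}\le M\le15R.$$
*In particular, if $\sqrt{n(1-\delta)}\le c(1-c)/6$ and $f$ attains minimax regret, then*
$$\frac{c(1-c)}{36}\sqrt{n(1-\delta)}\le M\le15\sqrt{n(1-\delta)}.$$

**Proof.** In equilibrium a firm with a mean below $c$ makes no sales. So the average price paid is at least $c$, and by the bound on regret all means are at least $c-R$.

Let $a=c-3R$, $b=c+3R$ and $s=\sigma^2\rho/(72R^2)$. Then $a\ge c/2$, $b<1$ and $s\le1/576$. By Jensen's inequality the left side of (3) is at most
$$\left(1+\frac{(b-a)^2}{a(1-a)}\right)^s\le e^{72sR^2/\sigma^2}=e^\rho\le\frac1\delta.$$
Applying (4) with $z=c-R$ gives $q(b)\ge1-2^{-s/(1+s)}\ge2s/3$. So each firm can earn $2Rs=\sigma^2\rho/(36R)$ by using $B_b$. Summing over firms proves the lower bound.

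For the upper bound let $y=\min_i\bar p_i-c$, so that $M\le y+R$. We may assume $y>R$. Some firm earns at most $M/2$. By (2) this firm can earn at least $(\sqrt y-\sqrt R)^2$ with the constant price $c+y-\sqrt{yR}$. Thus $2(\sqrt y-\sqrt R)^2\le y+R$, which implies $y\le(2+\sqrt3)^2R<14R$.

Under the assumption of the last statement, (1) gives $V\le\sqrt{n\rho}$, so we can take $R=\sqrt{n\rho}$. ■

Thus neither marginal cost pricing nor monopoly pricing can be sustained. Within the stated range, multiplying the number of firms by a large enough factor, which depends only on $c$, raises the price whichever minimax rules and equilibria are selected.

The proof of the lower bound also applies when firms mix over distributions, as all means are then almost surely at least $c-R$. Such an equilibrium exists under the minimax rule of Proposition 7, since profits under this rule are continuous functions of the means (Glicksberg, 1952).

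For comparison, suppose that only constant prices are feasible and that regret is computed accordingly. Visiting each firm once and then staying with the cheapest yields regret at most $(n-1)\rho$. Our proof of the upper bound uses only constant prices and no restriction on $R$, so minimax regret then implies $M\le15(n-1)\rho$. Random pricing therefore raises markups by an unbounded factor as $n\rho\to0$.

### 3.3 Sustainable Prices

We now fix $n$ and $c$ and let $\delta\to1$. Markups are measured in units of
$$u=\sqrt{\sigma^2\rho/2}.$$
Let $R^*(p)$ be the infimum of $R(f)$ over all rules that sustain $p$. For $m>0$ define
$$\Psi_n(m)=\sup_{k\ge1,\ 0<w<1}\left(m-\frac m{nw}+2k-\frac2k\right)(1-w)^{k^2}. \tag{5}$$
This function is finite by Proposition 9. As a supremum of affine functions it is convex, and hence continuous. The following is our main result.

**Proposition 3** *If $n\ge4$, then for every $m>0$*
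$$R^*(c+mu)=\max\{V,\ u\Psi_n(m)\}+o(u).$$
*If $n\in\{2,3\}$, then the right side is a lower bound, and it becomes an upper bound when $um/n$ is included in the maximum.*

Choosing $k=1$ and $w=n^{-1/2}$ in (5) gives
$$\Psi_n(m)\ge(1-n^{-1/2})^2m, \tag{6}$$
which is at least $m/n$ when $n\ge4$. So it suffices to prove, for all $n\geq 2$, the two bounds stated for $n\in\{2,3\}$.

**Proof of the lower bound.** Clearly $R^*\ge V$. Fix $k>1$, $w\in(0,1)$ and $0<\Delta<2(k-1/k)$. Let $s=1/(k^2-1)$, so that $s/(1+s)=1/k^2$ and $s(1+s)=(k-1/k)^{-2}$. If $b=c+O(u)$ and $a=b-\Delta u$, then a Taylor expansion shows that the left side of (3) equals
$$1+\frac{s(1+s)\Delta^2u^2}{2\sigma^2}+o(\rho)=1+\frac{\Delta^2}{4(k-1/k)^2}\,\rho+o(\rho). \tag{7}$$
So (3) holds for $\delta$ close to $1$.

Suppose that $f$ sustains $p=c+mu$. Some firm earns at most $mu/n$. For $b=c+mu/(nw)$ this firm does not gain from using $B_b$, so $q(b)\le w$. Now (4) with $z=p$ gives
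$$R(f)\ge(p-a)(1-w)^{k^2}=u\left(m-\frac m{nw}+\Delta\right)(1-w)^{k^2},$$
an inequality that holds trivially if $p\le a$. Let $\delta\to1$, then let $\Delta\to2(k-1/k)$, and take the supremum over $k$ and $w$. The case $k=1$ follows by continuity. ■

### 3.4 The Screening Rule

For the upper bound we construct a rule in two steps. The first step deals with a single suspicious firm.

The *tolerant trigger* has parameters $L>0$, $h\in\mathbb R$ and $\eta\in(0,1]$. The consumer visits the firm repeatedly. After paying $p_t$ she draws $X_t\in\{0,1\}$ with mean $c+\eta(p_t-c)$. She leaves forever as soon as the sum of the terms $X_t-c-hu$ reaches $Lu/\rho$.

Let $\phi(x)$ be the positive solution of $\phi^2+x\phi=1$. As $\delta\to1$, the share that this trigger gives to a firm with mean $c+yu$ tends to
$$Q(y)=1-e^{-L\phi(\eta y-h)}.$$
Define
$$A=\sup_y\,yQ(y)\qquad\text{and}\qquad G_m=\sup_y\,(m-y)(1-Q(y)).$$
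In units of $u$, the number $A$ is the most that the firm can earn. The number $G_m$ is the largest regret from leaving it when its rivals charge $c+mu$. Proposition 8 shows that both bounds hold up to $o(1)$, uniformly over all distributions of the firm.

The *screening rule with price* $p=c+mu$ combines a tolerant trigger with a rule $f^*$ that attains minimax regret. Let $K=\lceil u^{-5/4}\rceil$ and $J=u^{-3/4}$. The consumer first visits firms $1,\dots,n$ in cycles. Let $S_i$ be the sum of $p_t-p$ over her visits to firm $i$. Screening ends after the first cycle at the end of which $\max_i|S_i|\ge J$, and at the latest after $K$ cycles. A firm is *irregular* if it has charged a price other than $p$ during screening. The consumer continues as follows.

(a) If no firm is irregular, she visits each firm with probability $1/n$ in each round. The first time a firm charges a price other than $p$, she moves forever to another firm.

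(b) If only firm $i$ is irregular and $S_i<J$, she applies the tolerant trigger to $i$. On leaving she moves forever to another firm.

(c) If only firm $i$ is irregular and $S_i\ge J$, she starts $f^*$. Whenever $f^*$ selects $i$, she visits another firm and reports the price $1$ to $f^*$.

(d) If two or more firms are irregular, she starts $f^*$.

**Proof of the upper bound in Proposition 3.** We first show that if $A<m/n$ and $\delta$ is close to $1$, then it is an equilibrium for all firms to charge the constant price $p$. Since $K\rho\to0$, each firm then earns at least $\delta^{nK}mu/n=mu/n-o(u)$.

Let one firm deviate, and condition on what happens during screening. If the firm is not irregular, play so far is as in equilibrium and (a) applies. Its first price other than $p$ then gains at most $\rho$ and loses $\delta mu/n>\rho$, both evaluated in that round.

Suppose instead that it is irregular. Its cumulative profit during screening never exceeds $J+1+Kmu$. By summation by parts, screening contributes at most $\rho(J+1+Kmu)=o(u)$ to its payoff. Afterwards it earns nothing in case (c) and at most $uA+o(u)$ in case (b). This is less than its equilibrium profit. So the rule sustains $p$.

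Proposition 10 shows that the screening rule has maximum regret at most $\max\{V,uG_m,uA\}+o(u)$. Given $\varepsilon\in(0,m)$, Proposition 9(ii) applied to $m-\varepsilon$ provides a trigger with $A=(m-\varepsilon)/n$ and $G_m\le\Psi_n(m-\varepsilon)+\varepsilon$. Let $\delta\to1$ and then $\varepsilon\to0$. ■

### 3.5 Summary

We can now describe the set of equilibrium prices. By (1) the ratio $V/u$ is bounded, so we consider any sequence $\delta\to1$ along which it has a limit $v$. Rules $f_\delta$ *approach minimax regret* if $R(f_\delta)/V\to1$.

**Proposition 4** *Assume $n\ge4$. There are rules that approach minimax regret and sustain prices $p_\delta$ with $(p_\delta-c)/u\to m$ if and only if $m>0$ and $\Psi_n(m)\le v$. These values of $m$ form a nonempty compact interval. Its lower endpoint is the supremum of*
$$\frac{nw}{1-nw}\left(2k-\frac2k-\frac{v}{(1-w)^{k^2}}\right)$$
*over $k\ge1$ and $0<w<1/n$. Its upper endpoint is the infimum of the same expression over $k\ge1$ and $1/n<w<1$.*

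**Proof.** Let $\psi_n=\sup_{k\ge1}2(k-1/k)(1-1/n)^{k^2}$. When all firms use $B_c$, some firm has share at most $1/n$. Applying (4) and (7) with $b=z=c$ gives $v\ge\psi_n>0$. By Proposition 9(iii), $\psi_n$ is the minimum of $\Psi_n$. So the set $\{m>0:\Psi_n(m)\le v\}$ is nonempty.

The convex function $\Psi_n$ tends to infinity as $m\to\infty$ by (6). It also does so as $m\to0$, as one sees by fixing a large $k$ and $w=1/k^2$ in (5). So the set is a compact interval. Its endpoints follow by solving for $m$ in each term of (5).

Sufficiency follows from Proposition 3. For necessity, Proposition 2 shows that $(p_\delta-c)/u$ is bounded away from $0$ and infinity. The proof of the lower bound in Proposition 3 is unchanged when $m$ is replaced by a convergent sequence. ■

All these prices are sustained with firms charging constant prices. It is the option to randomize that keeps prices away from cost.

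## 4 Extensions

### 4.1 Many Firms and Non Stationary Deviations

With many firms the formula simplifies. Let
$$H(\mu)=\begin{cases}e^{\mu^2-1}/\mu&\text{if }0<\mu\le1,\\ \mu&\text{if }\mu\ge1.\end{cases}$$

**Proposition 5** *(i) For each $\mu>0$, $\Psi_n(\mu\sqrt n)/\sqrt n\to H(\mu)$ as $n\to\infty$. (ii) For each $n\ge2$ and $m>0$, the constant price $c+mu$ can be sustained with maximum regret at most $\max\{V,u\sqrt nH(m/\sqrt n)\}+o(u)$, even if a deviating firm may condition its price in any way on the history of the consumer.*

**Proof.** Consider the trigger with $L=m/n$, $h=0$ and $\eta=1$. For $y>0$ we have $yQ(y)\le Ly\phi(y)\le L$, so $A\le m/n$. Proposition 9(i) and $\phi(y)\ge\max\{-y,0\}$ give
$$\Psi_n(m)\le G_m\le\sup_{x\ge0}\,(m+x)e^{-mx/n}=\sqrt n\,H(m/\sqrt n).$$
The matching lower bound in (i) follows from (6) when $\mu\ge1$. When $\mu<1$, insert $k=\kappa\sqrt n$ and $w=\mu/(\kappa n)$ in (5), where $\kappa=1/\mu-\mu$.

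For (ii) use this trigger in the screening rule, with $L=(m-\varepsilon)/n$. Since $\eta=1$, the firm's expected profit in case (b) equals the expected discounted average of $X_t-c$ over its visits. The partial sums of these terms never exceed $Lu/\rho+1$, so any pricing strategy earns at most $Lu+\rho$. The rest of the equilibrium argument in Section 3.4 does not use stationarity. Apply Proposition 10 and let $\varepsilon\to0$. ■

So non stationary deviations do not change the answer in large markets. Let $U=\sqrt{c(1-c)n(1-\delta)/2}$. In the limit where first $\delta\to1$ and then $n\to\infty$, sustaining a markup $M$ requires regret $\max\{V,\,UH(M/U)\}$. Low markups thus obey
$$R\cdot M\approx\frac{c(1-c)}{2e}\,n(1-\delta).$$
Consumers can pay less only by using rules that learn worse.

### 4.2 Infinitely Lived Consumers

In Schlag (2004) consumers live forever and firms maximize long run average profits. The share of firm $i$ is then the limit of $\frac1T\sum_{t\le T}\Pr(i_t=i)$, where we use a fixed Banach limit if necessary. Behavior after a distant date determines these shares but hardly affects ex ante regret. It is therefore natural to evaluate regret after every history.

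Schlag shows for $n=2$ that no rule attains minimax regret after every history when prices are random. We relax his requirement. Let $R^s(f)$ be the supremum over all histories of the maximum regret of the continuation of $f$.

**Proposition 6** *With long run average profits, the first statement of Proposition 2 and the lower bound in Proposition 3 hold with $R^s(f)$ in place of $R(f)$.*

**Proof.** Average the expected discounted shares of the continuation rules over the first $T$ rounds. The result differs from the average shares in these rounds by $O(1/(\rho T))$. So long run shares satisfy every linear inequality that holds for the discounted shares of all rules with maximum regret at most $R^s(f)$. The two proofs use only inequalities of this kind, namely the bound on regret, (2) and (4). Finally, $R^s(f)\ge V$. ■

Section A.5 presents a rule with $R^s(f)\le\sqrt{2n\rho(2+\ln(n/\rho))}$. So for patient consumers who approximately minimize $R^s$, the markup is again of order $\sqrt{n(1-\delta)}$, up to a logarithmic factor.

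## 5 Conclusion

Minimax regret has strong implications for prices even when nothing else is assumed about behavior. A consumer who wants to do well against all price distributions has to give a hearing to every firm, and noise allows each firm to prolong this hearing. Markups are therefore of the same order as minimax regret itself, and they grow with the number of firms.

Some questions remain. With two or three firms the bounds in Proposition 3 can differ, because the regret from staying too long with an expensive firm also matters. Our necessary conditions apply to rules that attain minimax regret exactly, but the screening rule only approaches it. The value $v$ is bounded but not computed. Finally, we have not investigated equilibria in which non stationary prices are used on the equilibrium path.

## References

[1] Audibert, J.-Y. and S. Bubeck (2009), "Minimax Policies for Adversarial and Stochastic Bandits," *Conference on Learning Theory*.

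[2] Auer, P., N. Cesa-Bianchi, Y. Freund and R.E. Schapire (2002), "The Nonstochastic Multiarmed Bandit Problem," *SIAM J. Comput.* **32**, 48-77.

[3] Ben Yahmed, A., C. Calauzènes and V. Perchet (2024), "Strategic Multi-Armed Bandit Problems Under Debt-Free Reporting," *Neural Information Processing Systems*, arXiv:2501.16018.

[4] Berry, D.A. and B. Fristedt (1985), *Bandit Problems: Sequential Allocation of Experiments*, Chapman and Hall, London.

[5] Braverman, M., J. Mao, J. Schneider and S.M. Weinberg (2019), "Multi-armed Bandit Problems with Strategic Arms," *Conference on Learning Theory*, arXiv:1706.09060.

[6] Chioveanu, I. and J. Zhou (2013), "Price Competition with Consumer Confusion," *Management Science* **59**, 2450-2469.

[7] Esmaeili, S.A., S. Shin and A. Slivkins (2025), "Robust Performance Incentivizing Algorithms for Multi-Armed Bandits with Strategic Agents," *AAAI Conference on Artificial Intelligence*, arXiv:2312.07929.

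[8] Gans, N. (2002), "Customer Loyalty and Supplier Quality Competition," *Management Science* **48**, 207-221.

[9] Glicksberg, I.L. (1952), "A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points," *Proc. Amer. Math. Soc.* **3**, 170-174.

[10] Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *J. Amer. Statist. Assoc.* **58**, 13-30.

[11] Lai, T.L. and H. Robbins (1985), "Asymptotically Efficient Adaptive Allocation Rules," *Adv. Appl. Math.* **6**, 4-22.

[12] Lattimore, T. (2015), "The Pareto Regret Frontier for Bandits," *Neural Information Processing Systems*.

[13] Schlag, K.H. (2003), "How to Choose, A Boundedly Rational Approach to Repeated Decision Making," Mimeo, European University Institute.

[14] Schlag, K.H. (2004), "Competing for Boundedly Rational Consumers," Mimeo, preliminary version.

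[15] Spiegler, R. (2006), "Competition over Agents with Boundedly Rational Expectations," *Theoretical Economics* **1**, 207-231.

[16] Wald, A. (1947), *Sequential Analysis*, Wiley, New York.

## A Properties of the Rules

We use two standard consequences of Hoeffding's (1963) bound on exponential moments and the maximal inequality for nonnegative supermartingales. Consider a random walk that starts at $0$ and has i.i.d. steps in an interval of length $\lambda$.

(H1) If its drift is at most $0$, it reaches $J>0$ within $K$ steps with probability at most $e^{-2J^2/(K\lambda^2)}$.

(H2) If $\lambda=1$ and its drift is $-x<0$, it ever reaches $\ell>0$ with probability at most $e^{-8x\ell}$.

### A.1 Minimax Regret

The order of magnitude in (1) is well known (Audibert and Bubeck, 2009), and the reduction to two prices is as in Schlag (2003). We give a short proof for the discounted problem.

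**Proposition 7** *Minimax regret is attained by a rule under which shares are continuous functions of the means. Its value satisfies (1).*

**Proof.** When all prices lie in $\{0,1\}$, the rules form a compact product of simplices and regret against each profile is continuous in the rule. So a minimax rule exists for such profiles. Extend it by replacing each observed price $p$ with a draw from $B_p$. Shares then depend only on the means, so maximum regret is unchanged. They are continuous as uniformly convergent series of polynomials.

For (1), let $N_i$ be the number of past visits to firm $i$ and $Y_i$ the total paid there. Consider the rule that visits each firm once and then always visits a firm with the lowest index $(Y_i-\ell)/N_i$. Let firm $1$ have the lowest mean, and draw its prices in advance. Let $Z$ be the larger of $\bar p_1$ and the supremum of its index along this sequence. By (H2), $\Pr(Z>\bar p_1+x)\le e^{-8x\ell}$, so $EZ\le\bar p_1+1/(8\ell)$.

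A firm $i\ne1$ is revisited only when its index is at most $Z$, so $Y_i\le N_iZ+\ell+1$ at all times. Also $E[Y_1-N_1\bar p_1]=0$. The expected total payment in the first $t$ rounds thus exceeds $t\bar p_1$ by at most $t/(8\ell)+(n-1)(\ell+1)$. Summing with weights $\rho^2\delta^{t-1}$ bounds regret by $1/(8\ell)+(n-1)\rho(\ell+1)$. Take $\ell=(8(n-1)\rho)^{-1/2}$. ■

### A.2 Tolerant Triggers

Let $\tau$ be the number of visits that the trigger makes to a firm with mean $c+yu\in[0,1]$. The firm's share is $Q_\delta(y)=1-E\delta^\tau$, and it depends on the price distribution only through $y$.

**Proposition 8** *As $\delta\to1$, $Q_\delta\to Q$ uniformly on bounded sets. Moreover*
$$\sup_y\,yQ_\delta(y)\le A+o(1)\qquad\text{and}\qquad\sup_y\,(m-y)(1-Q_\delta(y))\le G_m+o(1).$$

**Proof.** Let $x=\eta y-h$ and $\ell=Lu/\rho$. The steps $Z_t=X_t-c-hu$ have mean $xu$. For bounded $y$ and $\lambda$,
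$$\ln E\,e^{(\lambda\rho/u)Z_t}=\rho(\lambda x+\lambda^2)+o(\rho)$$
uniformly. So the unique $\xi>0$ with $\delta Ee^{\xi Z_t}=1$ satisfies $\xi=(\phi(x)+o(1))\rho/u$. The martingale $\delta^te^{\xi(Z_1+\dots+Z_t)}$ is bounded up to time $\tau$ and tends to $0$ if $\tau=\infty$. Optional stopping gives $e^{-\xi(\ell+1)}\le E\delta^\tau\le e^{-\xi\ell}$, which proves the first claim.

It remains to consider large $|y|$. If $x>0$, Wald's identity gives
$$Q_\delta(y)\le\rho E\tau\le(L+\rho/u)/x.$$
This suffices for the first supremum, because $A\ge\lim_{y\to\infty}yQ(y)=L/\eta$. If $x<0$, then (H2) gives $1-Q_\delta(y)\le e^{-4\sigma^2L|x|}$, which suffices for the second. ■

### A.3 Choosing the Trigger

**Proposition 9** *Let $m>0$. (i) Every trigger with $A\le m/n$ has $G_m\ge\Psi_n(m)$. (ii) Some trigger has $A=m/n$ and $G_m=\Psi_n(m)<\infty$. (iii) The function $\Psi_n$ attains its minimum, which equals $\psi_n=\sup_{k\geq 1}2(k-1/k)(1-1/n)^{k^2}$.*

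**Proof.** The function $\phi(x)=(\sqrt{x^2+4}-x)/2$ is decreasing and convex. It satisfies $\phi^{-1}(\lambda)=1/\lambda-\lambda$ and $\phi'=-\phi^2/(1+\phi^2)$.

(i) For $\lambda>0$ and $k\ge1$,
$$\phi^{-1}(\lambda)-\phi^{-1}(k^2\lambda)=(k^2-1)\left(\lambda+\frac1{k^2\lambda}\right)\ge2\left(k-\frac1k\right).$$
So lowering the argument of $\phi$ by at most $2(k-1/k)$ multiplies its value by at most $k^2$. Given $(k,w)$, let $y_1=m/(nw)$ and $y_0=y_1-2(k-1/k)$. Then $Q(y_1)\le w$, and hence $1-Q(y_0)\ge(1-w)^{k^2}$. As $G_m>0$, the term $(m-y_0)(1-w)^{k^2}$ of (5) is at most $G_m$.

(ii) For $k\ge1$ let $\theta>0$ solve
$$(e^\theta-1)\left(n(1-e^{-\theta})-1\right)+2\theta\,\frac{k^2-1}{k^2+1}=\frac1{k^2}. \tag{8}$$
The left side is strictly convex in $\theta$, vanishes at $0$ and tends to infinity. So $\theta$ exists, is unique and is continuous in $k$. Define
$$w=1-e^{-\theta},\qquad y_1=\frac{(e^\theta-1)(1+k^2)}{\theta k},\qquad y_0=y_1-2\left(k-\frac1k\right),\qquad m(k)=nwy_1.$$
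Take $m=m(k)$ and the trigger with $L=\theta k$, $h=(y_0+y_1)/2$ and $\eta=1$. Then $\phi(y_1-h)=1/k$ and $\phi(y_0-h)=k$. Thus $Q(y_1)=w$ and $1-Q(y_0)=(1-w)^{k^2}$.

Writing $\phi$ for $\phi(y-h)$, we have
$$\frac d{dy}\,\frac1{Q(y)}=\frac{L\phi^2}{4(1+\phi^2)\sinh^2(L\phi/2)}.$$
This is decreasing in $\phi$ and hence increasing in $y$, so $1/Q$ is convex. At $y_1$ the derivative equals $1/(wy_1)$, so the tangent there is $y\mapsto ny/m$. Therefore $1/Q(y)\ge ny/m$ for all $y$, with equality at $y_1$. This means $A=m/n$.

Equation (8) is equivalent to $m-y_0=(1+k^2)/(Lk^2)$. This is the first order condition at $y_0$ for the concave function $\ln(m-y)-L\phi(y-h)$. Hence $G_m=(m-y_0)(1-w)^{k^2}$, which is the term of (5) at $(k,w)$. Together with (i) this gives $G_m=\Psi_n(m)$.

At $k=1$, (8) gives $w=n^{-1/2}$. As $k\to\infty$, the slope of the left side of (8) at $0$ tends to $1$, so convexity gives $\theta=O(k^{-2})$. Thus $w\to0$ and $m(k)=O(\theta k)\to0$. By continuity every $m\le m(1)$ is covered.

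For $m>m(1)$ keep the values of $L$ and $h$ from $k=1$ and set $\eta=m(1)/m$. Rescaling $y$ gives $A=m/n$ and $G_m=(1-n^{-1/2})^2m$. By (6) and (i) this equals $\Psi_n(m)$.

(iii) Setting $w=1/n$ in (5) gives $\Psi_n\ge\psi_n$. In the construction above $w$ moves continuously from $n^{-1/2}$ towards $0$, so $w=1/n$ for some $k$. For this $k$ we have $\Psi_n(m(k))=2(k-1/k)(1-1/n)^{k^2}\le\psi_n$. ■

### A.4 The Screening Rule

**Proposition 10** *The screening rule $f$ with price $p=c+mu$ satisfies $R(f)\le\max\{V,uG_m,uA\}+o(u)$.*

**Proof.** Fix any profile. All error terms below are uniform in the profile. Let $d_i=\bar p_i-p$ and let $T$ be the number of screening cycles.

At the end of screening $|S_i|\le J+1$, so Wald's identity gives $|d_i|\,ET\le J+1$. The regret in any round is at most $2\max_i|d_i|$. Screening therefore contributes at most $2n\rho(J+1)=o(u)$. Let $r\in[0,1]$ be the regret of the continuation, given the outcome of screening. It remains to bound $Er$.

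In case (d) we have $r\le V$.

Consider case (a), where necessarily $T=K$, and case (b) with $T=K$. Let $\gamma$ be the largest $|d_j|$ among the firms that are not irregular. Firm $j$ charges a price other than $p$ with probability at least $|d_j|$. Hence
$$E\left[\gamma1_{\{T=K\}}\right]\le\sum_j|d_j|(1-|d_j|)^K\le\frac nK=o(u).$$
In case (a), $r\le2\gamma$. In case (b) write $\bar p_i=c+yu$. If all other means were equal to $p$, then $r$ would be $u(m-y)(1-Q_\delta(y))$ for $y\le m$ and $u(y-m)Q_\delta(y)$ for $y>m$. The true means add at most $2\gamma$. So Proposition 8 gives $r\le u\max\{G_m,A\}+2\gamma+o(u)$.

In the remaining cases $|S_i|\ge J$ for one firm $i$ and $S_j=0$ for all $j\ne i$. Let $C=u^{-1/16}$ and consider all random walks $\pm S_i\pm CS_j$ with $i\ne j$. By (H1), the probability that one of them has nonpositive drift and yet reaches $J$ within $K$ cycles is at most
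$$4n^2\exp\left(-\frac{2J^2}{K(1+C)^2}\right)=o(u),$$
since the fraction is of order $u^{-1/8}$. Outside this event, $S_i\ge J$ implies $d_i>C|d_j|$ for all $j\ne i$, and $S_i\le-J$ implies $d_i<-C|d_j|$ for all $j\ne i$.

If $S_i\ge J$, we are in case (c) and firm $i$ is not the cheapest. The rule $f^*$ faces the profile in which $i$ always charges $1$, and this profile has the same lowest mean as the true one. The consumer pays no more than she reports, so $r\le V$.

If $S_i\le-J$, we are in case (b) and firm $i$ is the cheapest. Then $r\le(1+1/C)\,|d_i|\,(1-Q_\delta(y))\le uG_m+o(u)$ by Proposition 8. ■

### A.5 Regret after Every History

We verify the bound used in Section 4.2 with a version of the rule Exp3.S of Auer et al. (2002). The consumer visits firm $j$ with probability $w_j$, starting with $w_j=1/n$. She sets $\hat p_j=p_t1_{\{i_t=j\}}/w_j$ and updates to
$$w_j'=\delta\,\frac{w_je^{-\beta\hat p_j}}{\sum_lw_le^{-\beta\hat p_l}}+\frac\rho n.$$
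Let firm $1$ have the lowest mean. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $E\sum_jw_j\hat p_j^2\le n$, we obtain conditional on $w$
$$E\ln w_1'-\ln w_1\ge\ln\delta+\beta\Big(\sum_jw_j\bar p_j-\bar p_1\Big)-\frac{\beta^2n}2.$$
After every history $\rho/n\le w_1\le1$. Summation by parts then shows, for $\delta\ge1/2$, that the regret of every continuation is at most $\rho(2+\ln(n/\rho))/\beta+\beta n/2$. Optimizing over $\beta$ gives $R^s(f)\le\sqrt{2n\rho(2+\ln(n/\rho))}$.
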